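\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\st}{\mathrm{s.t.}}

\title{\textbf{How Often Is Trust-Region Funnel SQP Near a Stationary Point?\\
A Sharp Logarithmic Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kiessling, Leyffer, and Vanaret proved that an infinite run of their
trust-region funnel restoration SQP method has a Fritz John accumulation point.
We determine how many iterates are guaranteed to be near such points. We assume
exact arithmetic, bounded iterates and Hessians, globally solved subproblems,
and a radius that is halved and doubled, and we count each restoration phase as
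one iteration. Then every neighborhood of the Fritz John points contains at
least $2\log N/\log(1/\kappa)-O(1)$ of the first $N$ iterates, where $\kappa$ is
the parameter of the funnel update. The bound is sharp, including its leading
constant. It is attained when a convex polynomial is minimized over a box with
two redundant inequalities in slack form. On the same problem, the filter method
is near the solution only $\log^*N+O(1)$ times. Although the problem satisfies
LICQ and every subproblem is convex, the KKT residual of both methods stays
bounded away from zero. The convergence theorem therefore does not imply that
the KKT termination test is ever satisfied.
\end{abstract}

\section{Introduction and Background}

We study sequential quadratic programming (SQP) for the problem
\begin{equation}\label{eq:NCO}\tag{NCO}
\min_{x\in\R^n} f(x)\quad\st\quad c(x)=0,\quad x\ge0,
\end{equation}
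with smooth $f\colon\R^n\to\R$ and $c\colon\R^n\to\R^m$. A funnel method keeps
the infeasibility $h(x)=\|c(x)\|_1$ below a width $\tau$. A step either reduces
$f$ or is followed by a reduction of $\tau$, and in the second case $f$ may
increase. Gould and Toint~\cite{GT} analyzed this strategy for equality
constraints. Kiessling, Leyffer, and Vanaret~\cite{KLV} gave a simple version
for \eqref{eq:NCO}, in which the width is updated by
$\tau\gets(1-\kappa)h+\kappa\tau$. They interpret it as a filter
method~\cite{FL} with one entry and identify this update as the main difference
between the two. Their main result~\cite[Theorem~2]{KLV} states that an infinite
run has a feasible accumulation point that is a KKT point or violates the
Mangasarian--Fromovitz constraint qualification (MFCQ).

That theorem leaves two questions open. How many of the iterates are close to
stationary points? And does the method notice when it is close, so that its
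termination test is eventually satisfied? We answer both.

Guarantees for a single subsequence are typical of filter
methods~\cite{FLT,FGLTW,WB}. Gonzaga, Karas, and Vanti~\cite{GKV} obtain
stationarity of all accumulation points, but with different steps and a larger
filter. Complexity bounds, such as those for a two-phase trust funnel
method~\cite{CRS} and for SQP with a merit function~\cite{COR}, concern the first
approximately stationary iterate of other algorithms. Two negative results are
close to ours. Yuan~\cite{Yuan} showed that an unconstrained trust-region method
that accepts every decrease can have nonstationary accumulation points.
Andreani, Mart\'inez, and Santos~\cite{AMS} showed that the Newton--Lagrange
method can converge to a minimizer without satisfying an approximate KKT test.
In their examples no choice of multipliers helps, so the minimizer is not a KKT
point. In ours it is a KKT point that satisfies the linear independence
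constraint qualification (LICQ). We know of no earlier bound on the number of
nearly stationary iterates of a funnel or filter method.

\paragraph{Contributions.}
We work in exact arithmetic, with the radius rule and the conventions of
Section~\ref{sec:algorithm}.
(i)~If the iterates and Hessians are bounded, every neighborhood of the Fritz
John points contains at least $2\log N/\log(1/\kappa)-O(1)$ of the first $N$
iterates of an infinite run. For the value $\kappa=1/2$ used in \cite{KLV}, this
is $2\log_2N-O(1)$.
(ii)~For every choice of the funnel parameters, and with no lower bound or a
small lower bound on the starting radius of an iteration, we construct a
polynomial problem with a convex objective on which this count is exact.
(iii)~On that problem the count for the filter method is $\log^*N+O(1)$. Hence
the funnel update provides a guarantee that the filter lacks.
(iv)~Neither method satisfies the KKT termination test of \cite{KLV} on that
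problem if the tolerance is small. For the funnel method, the same failure
occurs on a convex program in two variables, and on a nonconvex one whose
solution is nondegenerate.

\paragraph{Outline.}
Section~\ref{sec:algorithm} states the two methods. Section~\ref{sec:lower}
proves the logarithmic bound, and Section~\ref{sec:sharp} shows that it is sharp.
Section~\ref{sec:small} presents the two-variable examples, and
Section~\ref{sec:conclusion} concludes.

\subsection*{Notation and Optimality Conditions}

Iteration indices are superscripts, as in $h^{(k)}=h(x^{(k)})$. An unmarked norm
is the $\ell_\infty$ norm. We write $\log^*N$ for the number of times that
$\log_2$ must be applied to $N$ to obtain a value of at most $1$. With
$\Lag(x,\lambda,\mu)=f(x)-\lambda^Tc(x)-\mu^Tx$, the KKT residual for $x,\mu\ge0$
is
\[
R(x,\lambda,\mu)=\max\Big\{\|\nabla_x\Lag(x,\lambda,\mu)\|,\ \|c(x)\|,\
\max_i x_i\mu_i\Big\}.
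\]
The method of \cite{KLV} reports a KKT point when
$R^{(k)}=R(x^{(k)},\lambda^{(k)},\mu^{(k)})$ falls below a tolerance. A feasible
point is a Fritz John point if and only if it is a KKT point or violates MFCQ.
These points form a closed set. For $U\subset\R^n$ we define
\[
S_U(N)=\#\{0\le k<N: x^{(k)}\in U\}.
\]

\section{The Funnel Restoration SQP Algorithm}\label{sec:algorithm}

\subsection{Funnel Method}

Let $W^{(k)}$ be the Hessian of $\Lag$ with respect to $x$ at the $k$th
primal-dual iterate. For a radius $\Delta>0$, the trial step $d$ is a global
solution of
\begin{equation}\label{eq:QP}\tag{QP}
\min_d\ (\nabla f^{(k)})^Td+\tfrac12d^TW^{(k)}d\quad\st\quad
c^{(k)}+(\nabla c^{(k)})^Td=0,\quad x^{(k)}+d\ge0,\quad\|d\|\le\Delta,
\end{equation}
as in the analysis of \cite{KLV}. We write $\hat x=x^{(k)}+d$, $\Delta m_f$ for
the negative of the optimal value, and $\Delta f=f^{(k)}-f(\hat x)$.

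The parameters are $\beta,\kappa,\sigma,\delta\in(0,1)$, $\bar\tau>0$,
$\bar\kappa>1$, $\Delta^{(0)}>0$, and $\Delta^\circ\ge0$. The initial width is
$\tau^{(0)}=\max\{\bar\tau,\bar\kappa h^{(0)}\}$. Iteration $k$ starts with
$\Delta=\Delta^{(k)}$ and proceeds as follows.
\begin{enumerate}
\item Solve \eqref{eq:QP}. If it is infeasible, perform feasibility restoration.
If $d=0$, stop.
\item If $\Delta m_f\ge\delta(h^{(k)})^2$, the step is of \emph{$f$-type}. It is
accepted if $h(\hat x)\le\tau^{(k)}$ and the Armijo condition
$\Delta f\ge\sigma\Delta m_f$ holds. The width does not change.
\item Otherwise the step is of \emph{$h$-type}. It is accepted if
$h(\hat x)\le\beta\tau^{(k)}$, and then
\begin{equation}\label{eq:update}
\tau^{(k+1)}=(1-\kappa)h^{(k+1)}+\kappa\tau^{(k)}.
\end{equation}
\item After a rejection, set $\Delta\gets\|d\|/2$ and return to Step~1. After an
acceptance, set $x^{(k+1)}=\hat x$, and let $\lambda^{(k+1)}$ and $\mu^{(k+1)}$ be
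the multipliers of the first two constraints of \eqref{eq:QP}. Set
$\Delta^{(k+1)}=\max\{\Delta^\circ,2\Delta\}$ if $\|d\|=\Delta$, and
$\Delta^{(k+1)}=\max\{\Delta^\circ,\Delta\}$ otherwise.
\end{enumerate}
The statement of the algorithm in \cite{KLV} leaves the radius factors open.
With $\Delta^\circ=0$, Step~4 is the rule seen in the run of
\cite[Table~2]{KLV}. A positive $\Delta^\circ$ appears in their convergence
proof, so we allow both.

As in \cite{FLT,KLV}, we do not analyze the restoration phase. A successful
phase counts as one iteration. It returns $x^{(k+1)}\ge0$ with
$h^{(k+1)}\le\beta\tau^{(k)}$, applies \eqref{eq:update}, and sets
$\Delta^{(k+1)}\ge\Delta_R$ for a fixed $\Delta_R>0$. Our examples never enter
restoration. We study the sequence generated without tolerances or iteration
limits.

\subsection{Filter Method}

The filter method of \cite[Section~2.4.3]{KLV} has a further parameter
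$\gamma>0$ and stores pairs $(h_p,f_p)$, starting with $(\tau^{(0)},-\infty)$.
The two tests on $h(\hat x)$ above are replaced by the requirement that
\begin{equation}\label{eq:filter}
h(\hat x)\le\beta h_p\quad\text{or}\quad f(\hat x)\le f_p-\gamma h(\hat x)
\end{equation}
for every stored pair. An $h$-type step must also satisfy \eqref{eq:filter} for
the pair $(h^{(k)},f^{(k)})$, which is stored when the step is accepted.

\section{A Logarithmic Bound for the Funnel Method}\label{sec:lower}

\begin{assumption}\label{ass}
The iterates and trial points lie in a compact convex set $X\subset\R^n_+$, the
functions $f$ and $c$ are $C^2$ in a neighborhood of $X$, and the matrices
$W^{(k)}$ are bounded.
\end{assumption}

Throughout this section we consider an infinite run of the funnel method that
satisfies Assumption~\ref{ass}. Let $\Omega$ be the set of Fritz John points in
$X$. The first lemma is \cite[Theorem~1]{KLV}. The second is a uniform version
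of the descent lemma of Fletcher, Leyffer, and Toint~\cite{FLT}, with an added
bound on $\|d\|$. We include both proofs.

\begin{lemma}\label{lem:feas}
We have $h^{(k)}\le\tau^{(k)}$ and $h^{(k)}\to0$.
\end{lemma}
\begin{proof}
Every iteration preserves $h\le\tau$. The update \eqref{eq:update} multiplies
$\tau$ by a factor in $[\kappa,1-(1-\beta)(1-\kappa)]$. If it is applied
infinitely often, then $\tau^{(k)}\to0$. Otherwise
$f^{(k)}-f^{(k+1)}\ge\sigma\delta(h^{(k)})^2$ for large $k$, and $f$ is bounded
on $X$.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $V\supset\Omega$ be open. There are $\bar h,\bar\Delta,\eta,L>0$ with the
following property. If $x^{(k)}\notin V$, $h^{(k)}\le\bar h$, and
$\Delta\ge Lh^{(k)}$, then \eqref{eq:QP} is feasible and
\[
\Delta m_f\ge\eta\min\{\Delta,\bar\Delta\},\qquad
\|d\|\ge\min\{\Delta,\bar\Delta\}.
\]
If also $\Delta\le\bar\Delta$, then the Armijo condition holds.
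\end{lemma}
\begin{proof}
Let $x^\circ\in X\setminus V$ be feasible. By Farkas' lemma and MFCQ, there is a
vector $s^\circ$ with $\|s^\circ\|<1/2$, $\nabla c(x^\circ)^Ts^\circ=0$,
$\nabla f(x^\circ)^Ts^\circ<0$, and $s^\circ_i>0$ whenever $x^\circ_i=0$. For
$x\in X$ near $x^\circ$, let $s$ be the orthogonal projection of $s^\circ$ onto
the null space of $\nabla c(x)^T$. Let $v$ be the least-norm solution of
$c(x)+\nabla c(x)^Tv=0$. On a neighborhood of $x^\circ$ we have
$\|v\|=O(h(x))$, $\|s\|\le1/2$, and, for some $a>0$,
\[
\nabla f(x)^Ts\le-a,\qquad s_i\ge a\ \text{ if }x_i^\circ=0,\qquad
x_i\ge a\ \text{ if }x_i^\circ>0.
\]
Let $x^{(k)}$ lie in this neighborhood. Take $L$ large, $\bar\Delta$ small, and
$\bar h\le\bar\Delta/L$, and put $t=\min\{\Delta,\bar\Delta\}\ge Lh^{(k)}$. Then
$v+ts$ is feasible for \eqref{eq:QP}, and so
$\Delta m_f\ge at-O(h^{(k)})-O(t^2)\ge at/2$. If $\|d\|<t$, then $s$ is a
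feasible direction at $d$ with slope
$(\nabla f^{(k)}+W^{(k)}d)^Ts\le-a+O(\bar\Delta)<0$, which contradicts
optimality. The Armijo condition follows from
$\Delta f\ge\Delta m_f-O(\Delta^2)$.

Finitely many such neighborhoods cover the feasible points of the compact set
$X\setminus V$. For small $\bar h$ they cover all its points with $h\le\bar h$.
We take the largest $L$ and the smallest value of each other constant.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider an infinite run of the funnel method under Assumption~\ref{ass}, and
let $U\supset\Omega$ be open. There is a constant $C$, depending on the run and
on $U$, such that
\[
S_U(N)\ge\frac{2\log N}{\log(1/\kappa)}-C\qquad\text{for all }N\ge1.
\]
\end{theorem}
\begin{proof}
Choose $r_0>0$ such that all points within distance $2r_0$ of $\Omega$ lie in
$U$. Apply Lemma~\ref{lem:descent} to the set $V$ of points at distance less
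than $r_0$ from $\Omega$. We may assume that $\bar\Delta\le r_0$.

By Taylor's theorem, there is $K>0$ with $h(\hat x)\le K\|d\|^2$ for all trial
steps. Enlarge $K$ so that $\tau^{(0)}\le K\min\{\Delta^{(0)},\Delta_R\}^2$. Then
$h^{(k)}\le K(\Delta^{(k)})^2$ for all $k$. Put
\[
\omega_k=\min\Big\{\bar\Delta,\sqrt{\tau^{(k)}/K}\Big\},\qquad
t_k=\tfrac12\sqrt{h^{(k)}/K}.
\]
The sequence $\omega_k$ is nonincreasing. By Lemma~\ref{lem:feas}, there is
$k_0$ such that, for $k\ge k_0$,
\[
h^{(k)}\le\bar h,\qquad Lh^{(k)}\le t_k\le\omega_k/2,\qquad
\eta t_k\ge\delta(h^{(k)})^2.
\]

\emph{Iterations outside $V$.} Let $k\ge k_0$ and $x^{(k)}\notin V$. By
Lemma~\ref{lem:descent}, every radius $\Delta\ge t_k$ gives an $f$-type trial
step, which is accepted if $\Delta\le\omega_k$. The first radius is at least
$t_k$. A rejected step has $\|d\|\ge\omega_k$, so the next radius is at least
$\omega_k/2\ge t_k$. Hence the iteration ends with an $f$-type step, and
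\begin{equation}\label{eq:decrease}
f^{(k)}-f^{(k+1)}\ge\sigma\eta\min\{\Delta^{(k)},\omega_k/2\}.
\end{equation}
If $\Delta^{(k+1)}<\omega_k/2$, then no step was rejected and the trust region
was active. Thus
\begin{equation}\label{eq:double}
\Delta^{(k+1)}<\omega_k/2\quad\Longrightarrow\quad
\|x^{(k+1)}-x^{(k)}\|=\Delta^{(k)}\le\Delta^{(k+1)}/2.
\end{equation}

\emph{The radius outside $U$.} We claim that
$\Delta^{(k)}\ge\min\{\Delta^{(k_0)},\omega_k/2\}$ if $k\ge k_0$ and
$x^{(k)}\notin U$. Suppose that $\Delta^{(k)}<\omega_k/2$. We show by downward
induction that
\begin{equation}\label{eq:back}
\|x^{(j)}-x^{(k)}\|\le\Delta^{(k)}-\Delta^{(j)},\qquad k_0\le j\le k.
\end{equation}
This is trivial for $j=k$. Let it hold for some $j>k_0$. Then
$\Delta^{(j)}\le\Delta^{(k)}<\omega_k/2<\Delta_R$, so iteration $j-1$ was not a
restoration phase. Its step has length at most $\Delta^{(j)}$. Therefore
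$\|x^{(j-1)}-x^{(k)}\|\le\Delta^{(k)}<r_0$ and $x^{(j-1)}\notin V$. Now
\eqref{eq:double} applies to iteration $j-1$ and gives \eqref{eq:back} for
$j-1$. The case $j=k_0$ yields $\Delta^{(k)}\ge\Delta^{(k_0)}$, as claimed.

\emph{Counting.} By the claim, \eqref{eq:decrease}, and
$\tau^{(k)}\le\tau^{(0)}$, there is $a>0$ such that every iteration $k\ge k_0$
with $x^{(k)}\notin U$ reduces $f$ by at least $a\sqrt{\tau^{(k)}}$. Let
$S=S_U(N)$. From $k_0$ on, the width is reduced only at iterates in $V\subset U$.
The first $N$ iterations therefore contain at most $S+k_0$ reductions. After $j$
reductions we have $\tau\ge\kappa^j\tau^{(0)}$, and $f$ does not increase until
the next one. With $F=\max_Xf-\min_Xf$, we obtain
\[
N\le S+k_0+\sum_{j=0}^{S+k_0}\frac{F}{a\sqrt{\kappa^j\tau^{(0)}}}
=O(\kappa^{-S/2}).
\]
Taking logarithms completes the proof.
\end{proof}

\section{Sharpness of the Bound}\label{sec:sharp}

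To attain the bound, each reduction of the width must occur close to the
solution and be close to the factor $\kappa$. The iterates must then be thrown
far away and return with steps of length $O(\sqrt\tau)$. Finally, they must cover
the last part of the return in a single step. We construct a problem on which
all of this happens.

Throughout this section we assume that $\Delta^\circ\le\Delta^{(0)}/64$. Both
methods are invariant under a common scaling of all variables and radii, and such
a scaling changes $R$ by at most a constant factor. We may therefore assume that
\[
\Delta^{(0)}\ge1,\qquad\Delta^\circ\in\{0,1/64\}.
\]

\subsection{The Problem}

Let $b=1/8$ and $B=[0,b]\times[0,1]\times[0,r]$. We consider
\begin{equation}\label{eq:P}\tag{P}
\min_{(u,w,z)\in B}\ f=\psi(u+w)+z^2+z^4g(u,w)\quad\st\quad
1-z^2\ge0,\quad 1+u^2(b-u)\ge0,
\end{equation}
where
\[
\psi(s)=\int_0^s\big[1-(1-t^2/2)^q\big]\,dt,\qquad
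g(u,w)=4-\frac u2+2w+w^2+(u-w)^2.
\]
Both inequalities hold strictly on $B$. We write \eqref{eq:P} in the form
\eqref{eq:NCO}, with the variables
$x=(u,w,z,\bar u,\bar w,\bar z,y_1,y_2)\ge0$, the nonlinear constraints
\[
c_1=A(y_1-1+z^2),\qquad c_2=A\big(y_2-1-u^2(b-u)\big),
\]
and the linear constraints $u+\bar u=b$, $w+\bar w=1$, and $z+\bar z=r$.

The constants are chosen in the order $q$, $A$, $r$. On $[0,9/8]$ the polynomial
$\psi$ is convex and strictly increasing, with $\psi'\le1$ and
$\psi(0)=\psi'(0)=\psi''(0)=0$. As $q\to\infty$, we have $\psi(s)\to s$,
$\psi'\to1$, and $\psi''\to0$ uniformly on $[3/8,9/8]$. We fix an integer $q$
such that
\begin{equation}\label{eq:psi}
\psi'(s)-s\psi''(s)\ge\frac34,\qquad\psi(s)\ge\frac{1+\sigma}2\,s
\qquad\text{for }\frac38\le s\le\frac98.
\end{equation}
Next we fix $A\ge1$ such that
\begin{equation}\label{eq:A}
\bar\tau/A\le\beta b^3/512.
\end{equation}
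Finally, $r\in(0,1/32]$ is sufficiently small in terms of $q$, $A$, and the
parameters. We use this freedom finitely many times. In
Lemmas~\ref{lem:qp} and~\ref{lem:accept} and in terms of the form $O(r^j)$, the
implied constants depend on neither $r$ nor the iteration.

On $[0,b]\times[0,1]$ we have
\begin{equation}\label{eq:g}
3\le g\le8,\qquad\|\nabla g\|_2\le7,\qquad
\nabla^2g=\begin{pmatrix}2&-2\\-2&4\end{pmatrix}\succeq\tfrac34I.
\end{equation}
Thus the $(u,w)$ block of $\nabla^2f$ is at least $\frac34z^4I$, the $(z,z)$ entry
is at least $2$, and the mixed block has Euclidean norm at most $28z^3$. Since
$784z^6<\frac32z^4$ for $0<z\le r$, the objective is convex on $B$. The slacks
$y_1,y_2$ are positive at every feasible point, and LICQ holds there. The only
KKT point is therefore the unique minimizer $x^*$, at which $u=w=z=0$ and $f=0$.

We take $\lambda^{(0)}=0$ and any $x^{(0)}$ that satisfies the linear constraints
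and
\begin{equation}\label{eq:start}
0<u<r,\qquad\tfrac12<w<1,\qquad0<z<r,\qquad h(x^{(0)})<Ar^2.
\end{equation}
These points form a nonempty, relatively open subset of the affine space defined
by the linear constraints. For small $r$ we have $\tau^{(0)}=\bar\tau$. We call an
iterate with $u=w=0$ a \emph{visit}.

\subsection{Trial Steps and Their Acceptance}

\begin{lemma}\label{lem:qp}
Let the current iterate satisfy the linear constraints, with
$\lambda_1=\lambda_2=0$. Suppose that $0<z\le\varrho\le\Delta$ and
$h/A<\varrho/2$ for some $\varrho\le1/4$. In each of the following cases
\eqref{eq:QP} is convex and has a unique solution $d$.
\begin{enumerate}
\item[(i)] If $w\ge3/8$, then $d_u=-\min\{u,\Delta\}$ and $d_w=-\min\{w,\Delta\}$.
Moreover, $\Delta m_f\ge|d_w|/2$, and the Armijo condition holds.
\item[(ii)] If $u=w=0$ and $\Delta\in\{1/2\}\cup[1,\infty)$, then
$(d_u,d_w)=(0,1/2)$ for $\Delta=1/2$, and $(d_u,d_w)=(b,1)$ for $\Delta\ge1$.
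Moreover, $\Delta m_f\le2z^2$.
\end{enumerate}
In both cases $\|d\|=|d_w|$, the new multipliers of $c_1$ and $c_2$ vanish, and
\begin{equation}\label{eq:trial}
z^3\le z+d_z\le48z^3,\qquad h(\hat x)=A\big(d_z^2+d_u^2\,|b-3u-d_u|\big).
\end{equation}
\end{lemma}
\begin{proof}
We have $W=\nabla^2f\succeq0$. We first ignore $y_1$, $y_2$, and their
constraints. With $p=(d_u,d_w)$, $s=u+w$, and $e=(1,1)$, the objective of
\eqref{eq:QP} is
\begin{align*}
&\psi'(s)e^Tp+\tfrac12\psi''(s)(e^Tp)^2
+z^4\big(\nabla g^Tp+\tfrac12p^T\nabla^2g\,p\big)\\
&\qquad+\big(2z+4z^3g+4z^3\nabla g^Tp\big)d_z+(1+6z^2g)d_z^2.
\end{align*}
For a fixed feasible $p$, its unconstrained minimizer in $d_z$ satisfies
\begin{equation}\label{eq:z}
z+d_z=z^3\,\frac{4g-2\nabla g^Tp}{1+6z^2g}.
\end{equation}
Convexity of $g$ and \eqref{eq:g} give $\nabla g^Tp\le8-g$ and
$|\nabla g^Tp|\le8$. The numerator thus lies in $[2,48]$, and the denominator
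lies in $[1,2]$. This proves the first part of \eqref{eq:trial}. In particular
$-z<d_z\le-z/2$, so this value of $d_z$ is feasible. After $d_z$ is eliminated,
the gradient of the objective with respect to $p$ is
\begin{equation}\label{eq:grad}
\big(\psi'(s)+\psi''(s)e^Tp\big)e+z^4\big(\nabla^2g\,p-3\nabla g\big)+O(z^6).
\end{equation}

In case (i), every feasible $p$ has $e^Tp\ge-s$. By \eqref{eq:psi}, both
components of \eqref{eq:grad} are at least $3/4-O(z^4)>0$, which determines $p$.
Put $\ell=-e^Tp\ge|d_w|\ge z$, so that $z^2\le r\ell$. By convexity,
$\psi(s)-\psi(s-\ell)\ge\ell\psi(s)/s$. Hence
\[
\big(\tfrac34-O(r)\big)\ell\le\Delta m_f\le\big(1+O(r)\big)\ell,\qquad
\Delta f\ge\big(\tfrac{1+\sigma}2-O(r)\big)\ell,
\]
and (i) follows for small $r$.

In case (ii), the gradient \eqref{eq:grad} equals
\[
z^4\big(2d_u-2d_w+\tfrac32,\ \ 4d_w-2d_u-6\big)+O(z^6).
\]
Its second component is negative, so $d_w=\min\{1,\Delta\}$. For $d_u\in[0,b]$,
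its first component is positive if $d_w=1/2$ and negative if $d_w=1$. This
determines $d_u$. Also, $\Delta m_f=z^2+O(z^4)$.

The linearizations of $c_1$ and $c_2$ now determine the slack steps. The
derivatives of $z^2$ and $u^2(b-u)$ have modulus at most $1/2$, and
$|d_u|,|d_z|,\varrho\le|d_w|$. Thus $|d_{y_i}|\le h/A+|d_w|/2<|d_w|\le\Delta$, and
the new slacks lie in $[1/2,2]$. The bounds and the trust region are therefore
inactive for $y_1$ and $y_2$. So $d$ solves \eqref{eq:QP}, and stationarity in
$y_i$ shows that the multipliers of $c_1$ and $c_2$ vanish. The formula for
$h(\hat x)$ is the exact Taylor remainder of these two constraints.
\end{proof}

To treat the two methods together, we define the width of the filter as
$\tau^{(k)}=\beta\min_ph_p$, where the minimum is over the stored pairs. Its
initial value is thus $\beta\bar\tau$. For either method we put
\[
\theta^{(k)}=\tau^{(k)}/A,\qquad\varrho^{(k)}=\sqrt{\beta\theta^{(k)}/2}.
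\]
By \eqref{eq:A}, $\theta^{(k)}\le b^3/512$ and
$2\theta^{(k)}<\varrho^{(k)}\le1/4$.

\begin{lemma}\label{lem:accept}
Consider either method, and suppose that each of the iterations $0,\dots,k$
starts with a point and a radius as in case (i) or (ii) of Lemma~\ref{lem:qp}.
Then that lemma applies with $\varrho=\varrho^{(k)}$ to every trial step of
iteration $k$, and the following hold.
\begin{enumerate}
\item[(a)] Iteration $0$ accepts its first trial step, which leads to a visit.
\item[(b)] In case (i), some trial step with $\Delta\ge\varrho^{(k)}$ is accepted,
and it satisfies $h(\hat x)\le\tau^{(k)}$. If $u=0$, it is the first trial step.
It is of $f$-type if $(\tau^{(k)})^3\le\beta/(8A)$, and it is always of $f$-type
for the filter method.
\item[(c)] In case (ii), the first trial step is accepted and is of $h$-type. For
the filter method, $\tau^{(k+1)}=\beta h^{(k)}$.
\item[(d)] For the funnel method, $(z^{(k)})^2\le2^{-k}\theta^{(k)}$.
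\end{enumerate}
\end{lemma}
\begin{proof}
We use induction, with the additional hypotheses
\begin{equation}\label{eq:inv}
h^{(k)}\le\tau^{(k)},\qquad0<z^{(k)}\le\varrho^{(k)}\le\Delta^{(k)},\qquad
\lambda_1^{(k)}=\lambda_2^{(k)}=0,
\end{equation}
and, for the filter method, $f_p\le\gamma\beta h_p$ for every stored pair. They
hold at $k=0$ for small $r$, and they make Lemma~\ref{lem:qp} applicable. Since
$f\ge0$ on $B$, the hypothesis on the pairs shows that the second alternative in
\eqref{eq:filter} implies the first. A trial point is therefore acceptable to the
filter if and only if $h(\hat x)\le\tau^{(k)}$. We now drop the index $k$.

In case (i), the Armijo condition holds and $\Delta m_f\ge\varrho/2$. If
$\tau^3\le\beta/(8A)$, then $\varrho/2\ge\tau^2\ge\delta h^2$, and the step is of
$f$-type. The first trial step of iteration $0$ leads to $u=w=0$, with
$\Delta m_f\ge1/4$ and $h(\hat x)\le2Ar^2$. For small $r$ it is accepted as an
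$f$-type step, which proves (a). By (c) for iteration $1$, the filter has
$\tau\le2Ar^2$ from iteration $2$ on. For small $r$, all its steps in case (i)
are therefore of $f$-type.

It follows that both methods accept a step in case (i) whenever
$h(\hat x)\le\beta\tau$. By \eqref{eq:trial} and $|b-3u-d_u|\le2b$,
\[
h(\hat x)\le A(z^2+d_u^2/4)\le\beta\tau/2+Ad_u^2/4.
\]
So a step with $|d_u|\le2\varrho$ is accepted. A rejection at least halves the
radius, but it leaves the radius above $\varrho$. This proves (b).

In case (ii) we have $k\ge1$. Put $z_-=z^{(k-1)}$. By \eqref{eq:trial},
$z\le48z_-^3$ and $h\ge Az_-^2/4$. Hence
\begin{equation}\label{eq:tiny}
z^2=O(r^2)\,h^2,\qquad Az^2=O(r^4)\,h.
\end{equation}
Thus $\Delta m_f\le2z^2<\delta h^2$, and the step is of $h$-type. Since $u=0$ and
$d_u\in\{0,b\}$, the second term of $h(\hat x)$ in \eqref{eq:trial} vanishes. So
$h(\hat x)\le Az^2\le\beta\min\{\tau,h\}$, and both methods accept the step. The
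filter stores $(h,f)$, where $f=z^2+4z^4\le\gamma\beta h$ by \eqref{eq:tiny}. Its
width becomes $\min\{\tau,\beta h\}=\beta h$. This proves (c).

Of \eqref{eq:inv} at $k+1$, only $z^{(k+1)}\le\varrho^{(k+1)}$ remains to be
checked. For the funnel method, $\theta^{(k+1)}\ge\kappa\theta$ and
$z^{(k+1)}\le48r^2z$. For small $r$, the ratio $z^2/\theta$ is therefore at least
halved in each iteration, which also gives (d). For the filter method, the width
changes only in case (ii). There \eqref{eq:tiny} gives
$z^2\le\beta^2h/(2A)=(\varrho^{(k+1)})^2$.
\end{proof}

\subsection{The Cycle}

\begin{lemma}\label{lem:cycle}
For either method the run is infinite, and Lemma~\ref{lem:accept} applies to
every iteration. There are visits $1=k_1<k_2<\cdots$ such that exactly one other
visit lies between $k_j$ and $k_{j+1}$, and
\begin{equation}\label{eq:length}
\frac b4\sqrt{\frac{b}{2\theta^{(k_j+1)}}}\le k_{j+1}-k_j.
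\end{equation}
For the filter method, also $k_{j+1}-k_j\le3+1/\varrho^{(k_j+1)}$. Every iterate
that is not a visit has $w\ge3/8$. Every visit is reached by a step in case (i)
with $\|d\|<\Delta$, and with $d_u=0$ except at $k_1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:accept}(a), iterate $1$ is a visit with radius at least $1$. The
step to it has $\|d\|=w^{(0)}<1$. We follow the run from a visit $k_j$ with
radius at least $1$ to the next such visit. Each iteration that we meet starts in
case (i) or (ii), so the two preceding lemmas apply in turn.

\emph{Phase 1: the jump.} The step from the visit leads to $(u,w)=(b,1)$, and the
radius remains at least $1$.

\emph{Phase 2: slow descent.} As long as $u>0$, both variables decrease by the
same amount, so $w=7/8+u$. Put $t=\min\{u,\Delta\}$. By \eqref{eq:trial}, an
accepted step satisfies
\begin{equation}\label{eq:E}
E(u,t):=t^2\,|b-3u+t|\le\theta^{(k_j+1)}\le b^3/512.
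\end{equation}
The first trial step has $E(b,b)=b^3$ and $\|d\|=1$. It is rejected, and the
radius becomes $1/2$. For $\Delta\le1/2$ we have $\|d\|=\Delta$ in this phase, so
halving and doubling produce powers of two.

For $u\ge3b/4$ we have $|b-3u+t|\ge2u-b\ge b/2$. Accepted steps then satisfy
\[
t\le\sqrt{2\theta^{(k_j+1)}/b}\le b/16.
\]
Since $u$ must decrease from $b$ to below $3b/4$, this gives \eqref{eq:length}.

We claim that every accepted radius in this phase is at most $b/8$. This is true
for the first one. Consider the first exception, at a point with coordinate $u>0$.
Since $\Delta^\circ\le b/8$, its radius is $b/4$ and the preceding accepted radius
is $b/8$. For the preceding step, \eqref{eq:E} gives
\[
E(u+b/8,\,b/8)=\frac{3b^2}{64}\,\Big|u-\frac b4\Big|\le\frac{b^3}{512},
\qquad\text{so}\qquad\Big|u-\frac b4\Big|\le\frac b{24}.
\]
Then $t\ge5b/24$ and $b-3u+t\ge b/3$. Hence $E(u,t)\ge25b^3/1728$, which
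contradicts \eqref{eq:E}.

By Lemma~\ref{lem:accept}(b), the phase contains only finitely many $h$-type
steps, because each reduces the width of the funnel by a fixed factor. The radii
are therefore bounded below, and the phase ends. Its last step starts at
$(u,7/8+u)$ with a radius $\Delta'\in[u,b/8]$. The new point and radius satisfy
$u=0$, $7/8-\Delta'<w\le7/8$, and $2\Delta'\le\Delta\le b/4$. Thus
\[
7/8<w+\Delta<1.
\]

\emph{Phase 3: fast descent.} Now $u=0$, so every first trial step is accepted.
While $\Delta\le1/4$, we have $w>5/8$, and an iteration maps $(w,\Delta)$ to
$(w-\Delta,2\Delta)$. This preserves $w+\Delta$. The radius is a power of two, so
it reaches $1/2$, and then $3/8<w<1/2$. The next step leads to a visit. It has
$\|d\|<\Delta$, so the radius remains $1/2$.

\emph{Phase 4: recovery of the radius.} The step from this visit leads to
$(u,w)=(0,1/2)$ and doubles the radius. The following step has $\|d\|=1/2<1$ and
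leads to a visit with radius $1$. This is $k_{j+1}$.

For the filter method, the width is constant during Phases~2 and~3. Each of
their steps reduces $w$ by at least $\varrho^{(k_j+1)}$, which gives the upper
bound on $k_{j+1}-k_j$.
\end{proof}

\subsection{Visit Counts and KKT Residuals}

\begin{theorem}\label{thm:sharp}
Let the parameters of Section~\ref{sec:algorithm} be arbitrary, subject to
$0\le\Delta^\circ\le\Delta^{(0)}/64$. Apply the funnel method or the filter method
to the slack form of \eqref{eq:P}, scaled as above and started as in
\eqref{eq:start}. The run is infinite, never enters restoration, and satisfies
Assumption~\ref{ass}. Every subproblem is convex and has a unique solution. For
every sufficiently small open neighborhood $U$ of the unique Fritz John point
$x^*$, the following hold.
\begin{enumerate}
\item[(a)] For the funnel method, $S_U(N)=\dfrac{2\log N}{\log(1/\kappa)}+O(1)$.
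\item[(b)] For the filter method, $S_U(N)=\log^*N+O(1)$.
\item[(c)] For both methods, all but finitely many of the iterates outside $U$
satisfy $f^{(k)}\ge f(x^*)+3/16$.
\item[(d)] For both methods, $\inf_{k\ge1}R^{(k)}>0$. In the normalized variables,
$R^{(k)}\ge1/4$ for all $k\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The opening statements follow from Lemmas~\ref{lem:qp} and~\ref{lem:cycle}. By
\eqref{eq:trial},
\begin{equation}\label{eq:clock}
(z^{(0)})^{3^k}\le z^{(k)}\le(7r)^{3^k}/7.
\end{equation}
At every visit $k>1$ we have
\begin{equation}\label{eq:hvisit}
A(z^{(k-1)})^2/4\le h^{(k)}\le A(z^{(k-1)})^2.
\end{equation}
Hence the visits converge to $x^*$. Let $U\subset\{w<3/8\}$. Then $U$ contains all
but finitely many visits and no other iterate, so
\begin{equation}\label{eq:count}
S_U(N)=2j+O(1)\qquad\text{for }k_j<N\le k_{j+1}.
\end{equation}
Statement (c) follows from $f\ge\psi(3/8)\ge3/16$ for $w\ge3/8$.

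(a) At a visit $k$, the update \eqref{eq:update} and Lemma~\ref{lem:accept}(d) give
\[
\theta^{(k+1)}\le\kappa\theta^{(k)}+(z^{(k)})^2
\le\kappa\theta^{(k)}(1+2^{-k}/\kappa).
\]
The product of the factors $1+2^{-k}/\kappa$ converges, and $k_j$ is visit number
$2j-1$. Therefore $\theta^{(k_j+1)}=O(\kappa^{2j})$, and \eqref{eq:length} gives
$\kappa^{-j}=O(k_{j+1})$. Together with \eqref{eq:count}, this proves the upper
bound on $S_U(N)$. The lower bound is Theorem~\ref{thm:lower}.

(b) By Lemma~\ref{lem:accept}(c), $\theta^{(k_j+1)}=\beta h^{(k_j)}/A$. By
\eqref{eq:hvisit} and Lemma~\ref{lem:cycle}, the length $k_{j+1}-k_j$ lies between
two positive multiples of $1/z^{(k_j-1)}$ for $j\ge2$. So \eqref{eq:clock} gives
$\log k_{j+1}=\Theta(3^{k_j})$. For large $j$ it follows that
\[
k_{j+1}\ge2^{2^{k_j}},\qquad 2k_{j+1}\le2^{2^{2k_j}}.
\]
In each cycle, $\log^*k_j$ thus grows by at least $2$ and $\log^*(2k_j)$ grows by
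at most $2$. Hence $\log^*k_j=2j+O(1)$, and (b) follows from \eqref{eq:count}.

(d) The variables $w$ and $\bar w$ enter the equality constraints only through
$w+\bar w=1$. Therefore
\begin{equation}\label{eq:res}
2R\ge|\partial_w\Lag-\partial_{\bar w}\Lag|=|\partial_wf-\mu_w+\mu_{\bar w}|.
\end{equation}
Let $k\ge1$. If $w^{(k)}\ge3/8$, complementarity in the preceding subproblem gives
$\mu_w=0$, while $\mu_{\bar w}\ge0$ and $\partial_wf\ge3/4-O(r^4)$. If $k$ is a
visit, then $\mu_{\bar w}=0$, and the trust region of the preceding subproblem was
inactive. So $\mu_w$ equals the second component of \eqref{eq:grad} for that
subproblem, which is at least $3/4-O(r^4)$. On the other hand,
$\partial_wf=O(r^4)$ at a visit. In both cases the right-hand side of
\eqref{eq:res} is at least $1/2$ for small $r$.
\end{proof}

\begin{remark}
In this run every filter entry acts only as an upper bound on $h$. Replacing an
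entry $(h_p,f_p)$ by $(h_p,-\infty)$, as is done in \cite[Section~2.4.4]{KLV} when
the filter is full, changes nothing. The gap between $\log N$ and $\log^*N$ is
thus caused by the term $\kappa\tau^{(k)}$ in \eqref{eq:update}, and not by the
number of stored entries.
\end{remark}

\begin{remark}\label{rem:repair}
The failure in (d) has a simple remedy. Each visit lasts one iteration, and its
multipliers come from a subproblem built at a distant point. One can instead test
the minimum of $R(x^{(k)},\lambda,\mu)$ over $\lambda$ and $\mu\ge0$, which is a
linear program. By continuity, this minimum tends to zero along any subsequence
that converges to a KKT point. An infinite run of the funnel method has such a
subsequence if Assumption~\ref{ass} holds and the feasible points of $X$ satisfy
MFCQ.
\end{remark}

\section{Two Illustrative Examples}\label{sec:small}

On \eqref{eq:P} the radius becomes arbitrarily small, so an implementation might
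stop for that reason. Moreover, the minimizer is degenerate, and one of the
redundant inequalities is not concave. None of these features is needed for the
failure of the termination test. For $\nu\in\{0,1\}$, consider
\begin{equation}\label{eq:small}
\min_{w,z}\ \chi(w)+z^2+z^4(2+w)^2\quad\st\quad0\le w\le1,\quad z^2\le\tfrac1{400},
\end{equation}
where $\chi(w)=\nu w(1-w)+2w^3-w^4$. We use the slack form $w+\bar w=1$,
$y+z^2=1/400$. The variable $z$ is free; to obtain the form \eqref{eq:NCO}, one
can use the variable $z+1$, whose bound is never active.

Since $\chi'>0$ on $(0,1]$, the only KKT point is $w=z=0$, and LICQ holds there.
For $\nu=0$ the problem is a convex program, because $f_{ww}\ge2z^4$,
$f_{zz}\ge2$, and $|f_{wz}|\le24|z|^3$ on the feasible set. For $\nu=1$ the bound
$w\ge0$ has multiplier $1$ and $f_{zz}=2$ at the solution. Strict complementarity
and the second-order sufficient condition then hold.

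\begin{proposition}\label{prop:small}
Let $\sigma<1/2$ and $\Delta^{(0)}>1$, as in the experiments of \cite{KLV}. There
is $\varepsilon>0$ with the following property. Start the funnel method on
\eqref{eq:small} with $\lambda^{(0)}=0$, $w+\bar w=1$, $1-\varepsilon<w\le1$,
$0<z<\varepsilon$, and $h<\varepsilon$. Then no step is rejected, $w^{(k)}$
alternates between $0$ and $1$ for $k\ge1$, and $R^{(k)}\ge1/2$ for all $k\ge1$.
\end{proposition}
\begin{proof}
Formulas \eqref{eq:z} and \eqref{eq:grad} hold with $p=d_w$, $e=1$,
$g=(2+w)^2$, and $\chi$ in place of $\psi$. For feasible $p$, the numerator in
\eqref{eq:z} lies in $[6,48]$, so again $z^3\le z+d_z\le48z^3$. For small
$\varepsilon$, the trust region and the bound on $y$ are inactive. Hence the
multiplier of the nonlinear constraint remains zero, and $h(\hat x)=d_z^2$. Since
$\tau^{(k)}\ge\kappa^k\bar\tau$, every trial point satisfies
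$h(\hat x)\le(z^{(k)})^2\le\beta\tau^{(k)}$ if $\varepsilon$ is small.

For $w>1-\varepsilon$, the slope \eqref{eq:grad} is
$2-\nu-2\nu p+O(\varepsilon)>0$, so the step leads to $w=0$. It has
$\Delta m_f=2+O(\varepsilon)$ and $\Delta f=1+O(\varepsilon)$, and it is accepted
as an $f$-type step. At the new point, $\mu_w=2+\nu+O(\varepsilon)$,
$\mu_{\bar w}=0$, and $\partial_wf=\nu+O(\varepsilon)$. By \eqref{eq:res},
$R\ge1/2$.

At $w=0$, the reduced objective is $\nu p(1-p)$ plus a function with derivative
$z^4(2p-12)+O(z^6)<0$. Its unique global minimizer on $[0,1]$ is $p=1$. As in
\eqref{eq:tiny}, $\Delta m_f\le2z^2<\delta h^2$, so the step is accepted as an
$h$-type step. At the new point, $\mu_w=0$ and $\partial_wf\ge2-\nu\ge1$. Again
$R\ge1/2$.
\end{proof}

For $\nu=0$ all subproblems are convex. For $\nu=1$ they are not, and the result
depends on solving them globally.

\section{Conclusion}\label{sec:conclusion}

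Under Assumption~\ref{ass}, the trust-region funnel method of
Section~\ref{sec:algorithm} spends at least $2\log N/\log(1/\kappa)-O(1)$ of its
first $N$ iterations near Fritz John points. No better bound holds, even for
polynomial problems with a convex objective, LICQ, and a unique KKT point. On one
such problem the filter method spends only $\log^*N+O(1)$ iterations there, and
neither method drives its KKT residual to zero. For the funnel method under MFCQ,
recomputing the multipliers in the termination test removes the last difficulty.

Our examples use exact arithmetic and exact cancellations. They persist under
small changes of the primal starting point that respect the linear constraints,
but we do not claim that they persist under changes of the coefficients. We have
not treated the line-search variant of \cite{KLV}.

\end{document}
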